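# MPCC: Strong Stability of M-stationary Points without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mathematical programs with complementarity constraints (MPCC) with twice continuously differentiable data and with additional equality and inequality constraints. Günzel, Hernández Escobar and Rückmann characterized the strong stability, in the sense of Kojima, of an M-stationary point at which MPCC-LICQ holds. We give an algebraic characterization that assumes no constraint qualification. If MPCC-LICQ fails, strong stability is equivalent to four conditions: the absence of nonzero abnormal multipliers, a separation condition and an exchange condition on the supports of the Lagrange vectors, and a strong second order condition. We deduce a characterization of strongly stable S-stationary points. We also show that, for rational quadratic data, deciding the strong stability of an M-stationary point is co-NP-complete.

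**Keywords** Mathematical programs with complementarity constraints · M-stationarity · S-stationarity · Strong stability · Algebraic characterization

**Mathematics Subject Classification (2010)** 90C31 · 90C30 · 90C33 · 49K40

## 1 Introduction

The object of this paper is the mathematical program with complementarity constraints (MPCC)

$$
\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge 0,\quad \min\{r_m(x),s_m(x)\}=0,\ \ m=1,\dots,l. \tag{1.1}
$$

Here $x\in\mathbb R^n$, the mappings $h$ and $g$ have finitely many components and may be absent, and all functions are of class $C^2$.

Following Kojima [16], a stationary point is strongly stable if every problem with nearby function values and first and second derivatives has a locally unique stationary point, which depends continuously on the data. To test this property, one needs an equivalent condition on the derivatives at the given point. For M-stationary points, Günzel, Hernández Escobar and Rückmann [6, Theorem 4.3] obtained such a condition under MPCC-LICQ, that is, linear independence of the active gradients. They show that strong stability then forces a sign pattern of the Lagrange vector which reduces the MPCC locally to a standard nonlinear program.

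Our goal is to remove MPCC-LICQ without putting another assumption in its place. This is done in Theorem 5.1. The reduction of [6] is no longer available, because a strongly stable M-stationary point need not be S-stationary (Example 5.1). We divide the Lagrange vectors into two classes. Those with a positive entry in every biactive pair are subject to Kojima's second order condition. The others are subject to two first order conditions: a separation condition, which governs uniqueness, and an exchange condition, which governs existence. Corollary 5.1 gives the corresponding characterization for S-stationary points, again without a constraint qualification. Corollary 5.2 determines the complexity of the test for M-stationary points with rational quadratic data.

The closest earlier results are the following. Kojima [16] treated standard programs under the Mangasarian–Fromovitz constraint qualification (see also [15]), and this qualification is necessary for strong stability [9]. Strongly stable C-stationary points were characterized under MPCC-LICQ in [14], and under a condition of Mangasarian–Fromovitz type in [10, 11]. The papers [7, 8] study constraint qualifications that are necessary for strong stability in MPCC, and [8] characterizes the strong stability of S-stationary points whose biactive multipliers do not vanish simultaneously. We therefore claim no novelty for the necessity of a constraint qualification (Theorem 4.1), which we prove for completeness. To our knowledge, the characterization for arbitrary M-stationary points is new, as is the removal of the nondegeneracy assumption for S-stationary points. Other stability properties are studied in [1, 5], and cardinality constraints are treated under linear independence in [17].

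We use several classical ideas. The second order arguments follow the pattern known for standard programs [15, 16, 19]. The existence proof uses generic one-parameter families in the spirit of Jongen, Jonker and Twilt [13]. The two first order conditions resemble the intersection and pseudo-manifold properties of triangulations [4].

Section 2 fixes notation and Section 3 recalls Kojima's theorem. Section 4 derives necessary conditions. Section 5 proves their sufficiency and the two corollaries. Section 6 contains final remarks.

## 2 Some Notation

Gradients are row vectors, and $B(x,\delta)$ is the closed Euclidean ball. Let $K$ be a finite set and $v\in\mathbb R^K$. We write $v=v^+-v^-$ for the decomposition into positive and negative parts, and $\operatorname{supp}v=\{i:v_i\ne0\}$. We say that $v$ is *supported in* $W$ if $\operatorname{supp}v\subset W$. A subscript $W\subset K$ selects the components of a vector or mapping, or the rows of a matrix, with indices in $W$.

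For a $C^2$ mapping $F$, the seminorm $\|F\|^V$ is the supremum over $V$ of the moduli of its components and of their first and second partial derivatives. We identify a problem with the tuple of its functions, so that differences, convex combinations and seminorms of problems are defined. A *cut-off function at* $x$ is a smooth compactly supported function $\chi:\mathbb R^n\to[0,1]$ that equals one near $x$.

For a symmetric matrix $H$ and a subspace $T$, the restricted quadratic form is denoted by $H|_T$. The sign of its determinant is independent of the chosen basis. For $T=\{0\}$ the form counts as positive definite, with positive determinant.

## 3 Strong Stability for Standard Nonlinear Programs

The following definition applies to each stationarity concept in this paper. Let $\Sigma(P)$ denote the corresponding set of stationary points of a problem $P$.

**Definition 3.1** [16, 6] A point $\bar x\in\Sigma(\bar P)$ is *strongly stable* if there is a radius $\bar\delta>0$ with the following property. For each $\delta\in(0,\bar\delta]$ there is $\varepsilon>0$ such that $\|P-\bar P\|^{B(\bar x,\bar\delta)}\le\varepsilon$ implies

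$$|\Sigma(P)\cap B(\bar x,\bar\delta)|=|\Sigma(P)\cap B(\bar x,\delta)|=1 .$$

**Remark 3.1** The radius $\bar\delta$ may be replaced by any $\delta'\in(0,\bar\delta)$. Indeed, extend $u=P-\bar P$ from $B(\bar x,\delta')$ by the reflection [12]

$$u(\bar x+(\delta'+t)e):=6u(\bar x+(\delta'-t)e)-8u(\bar x+(\delta'-2t)e)+3u(\bar x+(\delta'-3t)e),$$

where $\|e\|=1$ and $0<t<\delta'/4$, and cut off outside $B(\bar x,\delta')$. This gives a $C^2$ problem $P'$ that agrees with $P$ on $B(\bar x,\delta')$. It satisfies $\|P'-\bar P\|^{B(\bar x,\bar\delta)}\le C\|P-\bar P\|^{B(\bar x,\delta')}$ with $C$ independent of $P$.

Consider the standard program

$$\min f(x)\quad\text{s.t.}\quad F_i(x)=0,\ i\in E,\qquad F_i(x)\ge0,\ i\in K\setminus E, \tag{3.1}$$

with Lagrange function $f-\lambda^TF$. Its stationary points are the Karush–Kuhn–Tucker points. For data $(\bar f,\bar F)$ with $\bar F(\bar x)=0$ put

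$$A=D\bar F(\bar x),\quad a_i=D\bar F_i(\bar x),\quad H(\lambda)=D^2(\bar f-\lambda^T\bar F)(\bar x),\quad T(J)=\{d:A_Jd=0\}.$$

**Proposition 3.1** [16] (see also [6, Proposition 3.1]) *Let $\bar x$ be a stationary point of (3.1) for the data $(\bar f,\bar F)$, with $\bar F(\bar x)=0$ and Lagrange vector $\bar\lambda$. Assume that the rows of $A$ are linearly independent. Then $\bar x$ is strongly stable if and only if*

$$\operatorname{sign}\det H(\bar\lambda)|_{T(J)}\ \text{ is nonzero and the same for all } J \text{ with } E\cup\operatorname{supp}\bar\lambda\subset J\subset K. \tag{3.2}$$

## 4 Strong Stability for M-stationary Points: Necessary Conditions

Fix a problem $\bar P$ of the form (1.1) and a feasible point $\bar x$. Let $\bar F_i$, $i\in K$, be the constraint functions that vanish at $\bar x$. The set $K$ consists of:

- the set $E$, which indexes the components of $\bar h$ and the vanishing member of each couple $(\bar r_m,\bar s_m)$ whose other member is positive at $\bar x$;
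- the set $G$, which indexes the active components of $\bar g$;
- the *pairs* $\{i,i'\}$, which index the couples with $\bar r_m(\bar x)=\bar s_m(\bar x)=0$.

The remaining functions stay positive near $\bar x$ under small perturbations. By Remark 3.1 we may discard them and write problems as $P=(f,F)$. We keep the symbols $A$, $a_i$, $H(\lambda)$ and $T(J)$ from Section 3. MPCC-LICQ means that the rows of $A$ are linearly independent. Define the closed cones

$$
\begin{aligned}
Y&=\{y\in\mathbb R^K: y_E=0,\ y_G\ge0,\ \min\{y_i,y_{i'}\}=0\text{ for all pairs}\},\\
N&=\{\lambda\in\mathbb R^K:\lambda_G\ge0,\ \text{and }\lambda_i,\lambda_{i'}>0\text{ or }\lambda_i\lambda_{i'}=0\text{ for all pairs}\}.
\end{aligned}
$$

A point $x$ is feasible for $P$ if $F(x)\in Y$. Its *active set* is $\{i:F_i(x)=0\}$.

Call $W\subset K$ *admissible* if it contains $E$ and meets every pair. Active sets of feasible points are admissible. Conversely, a nonnegative vector that vanishes on an admissible set lies in $Y$. For admissible $W$, let $R(W)$ be the set of $i\in W$ for which $W\setminus\{i\}$ is still admissible. Thus $R(W)$ consists of $W\cap G$ and the pairs contained in $W$.

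**Definition 4.1** A feasible point $x$ with active set $W$ is *M-stationary* for $P$ if there is $\lambda\in N$, supported in $W$, with $Df(x)=\lambda^TDF(x)$. Such a $\lambda$ is a *Lagrange vector*. The point is *S-stationary* if some Lagrange vector is nonnegative on $R(W)$. The set of M-stationary points is denoted by $\Sigma^M(P)$.

From now on $\bar x\in\Sigma^M(\bar P)$, and $\Lambda$ is its set of Lagrange vectors. Unless stated otherwise, strong stability refers to $\Sigma^M$.

A *carrier* of $\lambda\in N$ is an inclusion-minimal admissible set containing $\operatorname{supp}\lambda$. We will often use three elementary facts, in which $W$ is admissible.

- **(F1)** If $\lambda$ is supported in $W$ and nonnegative on $R(W)$, then $\lambda\in N$.
- **(F2)** If $W$ is a carrier of $\lambda\in N$, then $\lambda$ is positive on $R(W)$. Indeed, by minimality it has no zero entry there.
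- **(F3)** Let $\operatorname{rank}A_W=n$, let $\lambda$ be supported in $W$, and let $A^k\to A$ and $c^k\to\lambda^TA$. Then for large $k$ there are $\lambda^k$, supported in $W$, with $c^k=(\lambda^k)^TA^k$ and $\lambda^k\to\lambda$.

**Definition 4.2** A vector $\lambda\in\Lambda$ is *regular* if $\max\{\lambda_i,\lambda_{i'}\}>0$ for every pair, and *irregular* otherwise. We put

$$
\begin{aligned}
\mathcal A&=\{W\text{ admissible}: \text{some }\lambda\in\Lambda\text{ is supported in }W\},\\
\mathcal A^0&=\{W\text{ admissible}: \text{some irregular }\lambda\in\Lambda\text{ is supported in }W\}.
\end{aligned}
$$

A regular vector $\lambda$ is nonnegative on $K\setminus E$, and its only carrier is $E\cup\operatorname{supp}\lambda$. Our characterization uses the following conditions.

- **(C1)** If $\gamma\in N$ and $\gamma^TA=0$, then $\gamma=0$.
- **(C2)** (Separation) If $W\in\mathcal A^0$, $W'\in\mathcal A$, $A_Wd\le0$ and $A_{W'}d\ge0$, then $d=0$.
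- **(C3)** (Exchange) If $W\in\mathcal A^0$ has $n+1$ elements and $\gamma\neq0$ is supported in $W$ with $\gamma^TA=0$, then there is $i\in W$ with $\gamma_i>0$ and $W\setminus\{i\}\in\mathcal A$.
- **(C4)** For each regular $\lambda\in\Lambda$, the matrix $H(\lambda)$ is positive definite on $T(E\cup\operatorname{supp}\lambda)$.

Condition (C1) is the no nonzero abnormal multiplier constraint qualification [18, 20]. Taking $W'=W$ in (C2) gives

$$\operatorname{rank}A_W=n\quad\text{for all }W\in\mathcal A^0. \tag{4.1}$$

The next example shows the roles of (C2) and (C3).

**Example 4.1** Let $n=3$, $\bar x=0$, and consider

$$\min\ \alpha^Tx\quad\text{s.t.}\quad\min\{x_1,x_2\}=0,\quad\min\{x_3,\,x_1+x_2-x_3\}=0 .$$

Number the four constraint functions in the order written. The solutions of $\gamma^TA=0$ are the multiples of $(1,1,-1,-1)$, so (C1) holds. The Lagrange vectors are the elements of $N$ of the form $(\alpha_1-\tau,\alpha_2-\tau,\alpha_3+\tau,\tau)$.

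For $\alpha=0$ we have $\Lambda=\{0\}$, and only (C2) fails. Every feasible point is M-stationary.

For $\alpha=(3,-1,-2)$ we have $\Lambda=\{(0,-4,1,3)\}$ and $\mathcal A=\mathcal A^0=\{K,K\setminus\{1\}\}$, and only (C3) fails. Add $\eta>0$ to the fourth function. An M-stationary point must then satisfy $x_2=x_3=0$ and $x_1=-\eta$, so there is none.

We begin with two consequences of (C1).

**Lemma 4.1** *Assume (C1). There are $\delta_0,\varepsilon_0,\kappa>0$ such that the following holds whenever $V=B(\bar x,\delta)$, $\delta\le\delta_0$ and $\|P-\bar P\|^V<\varepsilon_0$.*

1. *$\|\gamma^TDF(x)\|\ge\kappa\|\gamma\|$ for all $\gamma\in N$ and $x\in V$.*
2. *Let $\|P^k-P\|^V\to0$ and let $x^k\in\Sigma^M(P^k)\cap V$ have Lagrange vectors $\lambda^k$. Then $(x^k,\lambda^k)$ is bounded. Each accumulation point consists of an M-stationary point of $P$ and a corresponding Lagrange vector.*

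*Proof* The function $\|\gamma^TA\|$ has a positive minimum on the compact set of unit vectors in $N$. This gives (1), and hence the boundedness in (2). The rest follows because $Y$ and $N$ are closed. □

**Lemma 4.2** *Assume (C1).*

1. *Let $W$ be admissible, and let $\lambda$ be supported in $W$ and nonnegative on $R(W)$. Let $\gamma\ne0$ be supported in $W$ with $\gamma^TA=0$. Then there are $\tau\ge0$ and $i\in R(W)$ with $\gamma_i>0$ such that $\lambda-\tau\gamma$ is nonnegative on $R(W)$ and vanishes at $i$. This holds for any matrix satisfying (C1) in place of $A$.*
2. *There is $U\in\mathcal A$ such that $A_U$ has linearly independent rows.*
3. *Each $W\in\mathcal A^0$ contains a carrier $U$ of some $\lambda\in\Lambda$ such that $A_U$ has linearly independent rows and some pair satisfies $j\in U$, $j'\notin U$ and $\lambda_j\le0$.*

*Proof* (1) If $\gamma\le0$ on $R(W)$, then $-\gamma\in N$ by (F1), contrary to (C1). So we can take $\tau=\min\{\lambda_i/\gamma_i:i\in R(W),\ \gamma_i>0\}$.

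(2) Start from any $\lambda\in\Lambda$ and one of its carriers. While the corresponding rows are dependent, apply (1), using (F2). By (F1) we obtain an element of $\Lambda$ with a carrier strictly contained in the previous one.

(3) Start from an irregular $\lambda$ and a carrier inside $W$. Take a pair on which $\lambda\le0$. By (F2), the carrier contains exactly one of its indices, say $j$. Proceed as in (2), always choosing the sign of $\gamma$ so that $\gamma_j\ge0$. Then $\lambda_j$ stays nonpositive, and $j$ stays in the carrier by admissibility. □

For admissible $W$ and $\varepsilon>0$, let $P^{W,\varepsilon}$ arise from $\bar P$ by adding $\varepsilon$ to each $\bar F_i$ with $i\notin W$. For this problem $\bar x$ is feasible with active set $W$. Its Lagrange vectors are the elements of $\Lambda$ supported in $W$.

Whenever $\bar x$ is assumed to be strongly stable, we put $V=B(\bar x,\bar\delta)$. We also fix $\bar\varepsilon>0$ such that each $P$ with $\|P-\bar P\|^V<\bar\varepsilon$ has exactly one M-stationary point in $V$. All perturbations in this section are chosen small enough to satisfy this bound.

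**Theorem 4.1** *If $\bar x$ is strongly stable, then (C1) holds.*

*Proof* Suppose that $\gamma\in N$, $\|\gamma\|=1$ and $\gamma^TA=0$. Let $W$ be a carrier of $\gamma$.

*Case 1: $\operatorname{rank}A_W<n$.* Add a small linear term to the objective of $P^{W,\varepsilon}$ so that its gradient $c$ at $\bar x$ is not in the row space of $A_W$. The resulting problem $(f,F)$ has an M-stationary point $x^*\ne\bar x$ in $V$. Let $\chi$ be a cut-off function at $\bar x$ that vanishes near $x^*$. For small $\eta>0$, replace $F$ by

$$F(x)+\eta\,\chi(x)\,\big(c(x-\bar x)\big)\,\gamma .$$

Then $x^*$ is still M-stationary, and $\bar x$ is M-stationary with Lagrange vector $\gamma/\eta$. This contradicts uniqueness.

*Case 2: $\operatorname{rank}A_W=n$.* Write $D\bar f(\bar x)=\mu^TA$ with $\mu$ supported in $W$. By (F1) and (F2), $\mu+\tau\gamma\in\Lambda$ for large $\tau$. Hence $\bar x$ is the only M-stationary point of $P^{W,\varepsilon}=(\bar f,F)$ in $V$.

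Choose $\delta<\bar\delta$ such that $F_i>0$ on $B(\bar x,\delta)$ for $i\notin W$. Suppose that $y=F(x)-\theta\gamma\in Y$ for some $x\in B(\bar x,\delta)$ and $\theta\ge0$. Then $y$ vanishes on $W\setminus R(W)$. By (F2), $\gamma^Ty\ge\alpha\|y_W\|$ with a constant $\alpha\in(0,1]$ depending only on $\gamma$. The function $\gamma^TF$ and its gradient vanish at $\bar x$. Therefore

$$\alpha\|F_W(x)\|\le\alpha\|y_W\|+\theta\le\gamma^Ty+\theta=\gamma^TF(x)\le C\|x-\bar x\|^2 .$$

As $A_W$ has rank $n$, we can decrease $\delta$, independently of $\theta$, so that this forces $x=\bar x$ and $\theta=0$.

Let $\chi$ be a cut-off function at $\bar x$ supported in the interior of $B(\bar x,\delta)$. For $\eta>0$ the problem $(\bar f,F-\eta\chi\gamma)$ has no feasible point in this ball. Outside the ball it agrees with $P^{W,\varepsilon}$. So it has no M-stationary point in $V$, a contradiction for small $\eta$. □

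For a strongly stable point we may now assume $\bar\delta\le\delta_0$ and $\bar\varepsilon\le\varepsilon_0$. Lemma 4.1 then yields the following continuity property.

- **(F4)** Let $\bar x$ be strongly stable for $\bar P$, let $\|P-\bar P\|^V<\bar\varepsilon$ with $\bar x\in\Sigma^M(P)$, and let $\|P^k-P\|^V\to0$. Then the M-stationary points of $P^k$ in $V$ converge to $\bar x$. Their Lagrange vectors are bounded and accumulate only at Lagrange vectors of $P$ at $\bar x$.

To produce two stationary points we use the following perturbation. Let $F(\bar x)=0$, $\|d\|=1$ and $u=DF(\bar x)d$. For $t>0$ put

$$F^t(x)=F(x)+tu^-+d^T(x-\bar x)\Big(u-\frac{F(\bar x+td)}{t}\Big). \tag{4.2}$$

Then $\|F^t-F\|^V\to0$ as $t\downarrow0$, and

$$F^t(\bar x)=tu^-,\qquad F^t(\bar x+td)=tu^+. \tag{4.3}$$

**Theorem 4.2** *If $\bar x$ is strongly stable, then (C2) and (C3) hold.*

*Proof* *Step 1: (4.1) holds.* This step extends the argument for [6, Theorem 4.1]. Suppose that $W\in\mathcal A^0$ and $\operatorname{rank}A_W<n$. Take $U$, $\lambda$ and $j$ from Lemma 4.2(3), so that $|U|<n$. We make three small changes to $P^{U\cup\{j'\},\varepsilon}$.

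- Subtract $\varepsilon a_j(x-\bar x)$ from the objective and $\varepsilon$ from $\lambda_j$. Now $\lambda_j<0$.
- Add an affine function vanishing at $\bar x$ to the constraint $j'$, so that the gradients indexed by $U\cup\{j'\}$ become linearly independent.
- Add a multiple of $\|x-\bar x\|^2$ to the objective, so that the Hessian of the Lagrange function becomes nonsingular on $T(U)$.

For the resulting problem $(f,F)$, the point $\bar x$ is M-stationary with the unique Lagrange vector $\lambda$. By the inverse function theorem, $(\bar x,\lambda_U)$ is an isolated solution $(x,\nu)$ of

$$Df(x)=\nu^TDF_U(x),\qquad F_U(x)=0. \tag{4.4}$$

Now subtract $\eta>0$ from $F_{j'}$. By (F4), the M-stationary point $x^\eta$ and its Lagrange vector $\lambda^\eta$ converge to $\bar x$ and $\lambda$ as $\eta\downarrow0$.

For small $\eta$ we have $\lambda^\eta_j<0$, and hence $\lambda^\eta_{j'}=0$. So $\lambda^\eta$ is supported in $U$. The constraints in $R(U)\cup\{j\}$ are active because their multipliers are nonzero. The other constraints in $U$ are active because they belong to $E$ or have a positive partner. Thus $(x^\eta,\lambda_U^\eta)$ solves (4.4), and $x^\eta=\bar x$. But $\bar x$ is infeasible, since $F_{j'}(\bar x)-\eta<0$. This contradiction proves (4.1).

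*Step 2: (C2) holds.* Suppose that $W$, $W'$ and a unit vector $d$ violate (C2). We may assume that $W$ is a carrier of an irregular $\lambda\in\Lambda$. Let $\mu\in\Lambda$ be supported in $W'$.

Apply (4.2) to $\bar F$. The vector $u^-$ vanishes on $W'$, and $u^+$ vanishes on $W$. By (4.3), both $\bar x$ and $\bar x+td$ are feasible, with active sets containing $W'$ and $W$, respectively. Add the term $\mu^T(DF^t(\bar x)-A)(x-\bar x)$, which tends to zero with $t$, to $\bar f$. Then $\bar x$ is M-stationary with Lagrange vector $\mu$. By (4.1) and (F1)–(F3), the point $\bar x+td$ is also M-stationary for small $t$, with a Lagrange vector near $\lambda$. This contradicts uniqueness.

*Step 3: (C3) holds.* Let $W$ and $\gamma$ be as in (C3), with $\|\gamma\|=1$. Write $P^{W,\varepsilon}=(\bar f,F)$ and consider the problems $(\bar f,F+\eta\gamma)$. By (F4) their M-stationary points $x^\eta$ converge to $\bar x$. Along some sequence $\eta\downarrow0$, the active set is a fixed $W'\subset W$ and the Lagrange vectors converge to some $\mu\in\Lambda$ supported in $W'$.

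If $\mu$ is regular, it is nonnegative on $R(W)$. Then Lemma 4.2(1) and (F1) give the required index.

If $\mu$ is irregular, then $\operatorname{rank}A_{W'}=n$. From $F_{W'}(x^\eta)=-\eta\gamma_{W'}$ we get $\|x^\eta-\bar x\|=O(\eta)$. The nonnegative vector $y=F(x^\eta)+\eta\gamma$ therefore satisfies $\gamma^Ty=\eta+O(\eta^2)>0$. So some $i$ has $\gamma_i>0$ and $y_i>0$. Then $W'\subset W\setminus\{i\}$, and hence $W\setminus\{i\}\in\mathcal A$. □

We turn to the second order conditions.

**Lemma 4.3** *Let $P=(f,F)$ satisfy $F(\bar x)=0$ and have a regular Lagrange vector $\lambda$ at $\bar x$. Put $H=D^2(f-\lambda^TF)(\bar x)$. Suppose that $d\neq0$, $u=DF(\bar x)d$ and $v\in\mathbb R^K$ satisfy*

$$u_{E\cup\operatorname{supp}\lambda}=0,\qquad d^TH=v^TDF(\bar x),\qquad u_iv_i\le0\ \ (i\in K).$$

*Then there are arbitrarily small perturbations of $P$ with two M-stationary points arbitrarily close to $\bar x$.*

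*Proof* Scale $(d,v)$ so that $\|d\|=1$, and take $F^t$ from (4.2). By (4.3), both $\bar x$ and $\bar x+td$ are feasible. The vectors $\lambda^t=\lambda+tv^-$ and $\mu^t=\lambda+tv^+$ are nonnegative on $K\setminus E$, so they lie in $N$. If $u_i<0$ then $\lambda_i^t=0$, and if $u_i>0$ then $\mu^t_i=0$. Hence $\lambda^t$ and $\mu^t$ are supported in the active sets of $\bar x$ and $\bar x+td$, respectively. Put

$$p^t=(\lambda^t)^TDF^t(\bar x)-Df(\bar x),\qquad w^t=\frac{(\mu^t)^TDF^t(\bar x+td)-Df(\bar x+td)-p^t}{t}.$$

Then $p^t\to0$. Since $\mu^t-\lambda^t=tv$ and $F^t-F$ is affine, we also have $w^t\to v^TDF(\bar x)-d^TH=0$. With $z=x-\bar x$, define

$$f^t(x)=f(x)+p^tz+(w^tz)(d^Tz)-\tfrac12(w^td)(d^Tz)^2 .$$

Then $Df^t(\bar x)=Df(\bar x)+p^t$ and $Df^t(\bar x+td)=Df(\bar x+td)+p^t+tw^t$. So both points are M-stationary for $(f^t,F^t)$, with Lagrange vectors $\lambda^t$ and $\mu^t$. □

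**Theorem 4.3** *Let $\bar x$ be strongly stable and let $\lambda\in\Lambda$ be regular. Then the forms $H(\lambda)|_{T(J)}$ with $E\cup\operatorname{supp}\lambda\subset J\subset K$ are nonsingular and have the same number of negative eigenvalues. If MPCC-LICQ fails, this number is zero, so that (C4) holds.*

*Proof* Suppose that $H(\lambda)|_{T(J)}$ is singular. Then $d^TH(\lambda)=v^TA$ for some nonzero $d\in T(J)$ and some $v$ supported in $J$. Lemma 4.3 contradicts strong stability.

Next let $T(J\cup\{i\})\ne T(J)$. By nonsingularity there is $d\in T(J)$ with $a_id=1$ that is $H(\lambda)$-orthogonal to $T(J\cup\{i\})$. Thus $d^TH(\lambda)=v^TA$ with $v$ supported in $J\cup\{i\}$, and $v_i=d^TH(\lambda)d$. Lemma 4.3 excludes $v_i\le0$. So the forms on $T(J)$ and $T(J\cup\{i\})$ have the same number of negative eigenvalues. This proves the first assertion.

Now let MPCC-LICQ fail. It suffices to prove that $H(\lambda)$ is positive definite on $T(K)$. Suppose that $d\ne0$, $Ad=0$ and $d^TH(\lambda)d\le0$. Then $\operatorname{rank}A<n$, so all elements of $\Lambda$ are regular by (4.1).

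Choose $\gamma\ne0$ with $\gamma^TA=0$, and choose its sign so that the affine function $\tau\mapsto d^TH(\lambda-\tau\gamma)d$ is nonincreasing. Lemma 4.2(1) with $W=K$ gives $\mu\in\Lambda$ and $i\notin E$ such that

$$\mu_i=0,\qquad\gamma_i>0,\qquad d^TH(\mu)d\le0 .$$

For small $\eta>0$, subtract $\eta\,d^TH(\mu)(x-\bar x)$ from $\bar F_i$, and let $\tilde A$ be the new Jacobian at $\bar x$. The vector $\mu$ remains a regular Lagrange vector with the same Hessian. For $v=-\gamma/(\eta\gamma_i)$ we have $v^T\tilde A=d^TH(\mu)$ and $v_i<0$. The vector $u=\tilde Ad$ vanishes except for $u_i=-\eta\,d^TH(\mu)d\ge0$. Lemma 4.3, applied to the new problem, contradicts uniqueness. □

## 5 Strong Stability for M-stationary Points: Characterization

We first treat MPCC-LICQ, with the argument of [6, Lemma 4.3].

**Lemma 5.1** *Assume that MPCC-LICQ holds at $\bar x$ and that the Lagrange vector $\bar\lambda$ is regular and satisfies (3.2). Then $\bar x$ is strongly stable.*

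*Proof* Let $(P,x)$ be close to $(\bar P,\bar x)$. Suppose that $x$ is M-stationary for $P$, or stationary for the relaxed program (3.1) with the same data. By linear independence its Lagrange vector is close to $\bar\lambda$, so it has a positive entry in every pair. In the first case it is therefore nonnegative on $K\setminus E$. In the second case one constraint of every pair is therefore active. Hence the two sets of stationary points coincide near $\bar x$. Proposition 3.1 and Remark 3.1 complete the proof. □

We say that a statement holds *locally* if, for all sufficiently small $\delta>0$, it holds for all $P$ with $\|P-\bar P\|^{B(\bar x,\delta)}\le\delta$ and all points in $B(\bar x,\delta)$.

If a statement about M-stationary points does not hold locally, there are radii $\delta_k\downarrow0$ and corresponding counterexamples $P^k=(f^k,F^k)$ and $x^k$, with Lagrange vectors $\lambda^k$. Under (C1), Lemma 4.1(1) allows us to pass to a subsequence such that

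$$x^k\text{ has a fixed active set }W,\qquad\lambda^k\to\lambda\in\Lambda,\qquad\operatorname{supp}\lambda\subset W. \tag{5.1}$$

Since $\lambda^k\in N$, we also have:

$$\text{if }\lambda\text{ is regular, then }\lambda^k\ge0\text{ on }K\setminus E\text{ for large }k. \tag{5.2}$$

**Lemma 5.2** *Assume (C1), (C2) and (C4). Then, locally, each problem has at most one M-stationary point.*

*Proof* Otherwise we obtain sequences as in (5.1), together with second M-stationary points $z^k\ne x^k$ in $B(\bar x,\delta_k)$. We may assume that these have a fixed active set $W'$ and Lagrange vectors $\mu^k\to\mu\in\Lambda$. Put $t_k=\|z^k-x^k\|$ and assume that $(z^k-x^k)/t_k\to d$. Then $\|d\|=1$ and

$$\frac{F^k(z^k)-F^k(x^k)}{t_k}\to Ad. \tag{5.3}$$

Hence $A_Wd\ge0$ and $A_{W'}d\le0$. By (C2), applied to $d$ and to $-d$, both $\lambda$ and $\mu$ are regular.

Expand $f^k-(\lambda^k)^TF^k$ at $x^k$ and $f^k-(\mu^k)^TF^k$ at $z^k$, evaluate each expansion at the other point, and add. This gives

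$$-(\lambda^k)^TF^k(z^k)-(\mu^k)^TF^k(x^k)=\tfrac12t_k^2\,d^T\big(H(\lambda)+H(\mu)\big)d+o(t_k^2). \tag{5.4}$$

By (5.2), all products $\lambda_i^kF_i^k(z^k)$ and $\mu_i^kF_i^k(x^k)$ are nonnegative. So each of them is $O(t_k^2)$. For $i\in E\cup\operatorname{supp}\lambda$ we thus have $F_i^k(x^k)=0$ and $F^k_i(z^k)=O(t_k^2)$, and (5.3) gives $a_id=0$. The same argument applies to $\mu$. By (C4) the right-hand side of (5.4) is positive for large $k$, whereas the left-hand side is nonpositive. □

For existence we need two notions. Let $x\in\Sigma^M(P)$ have active set $W$. We call $x$ *simple* if one of the following holds:

- **(a)** the gradients $DF_i(x)$, $i\in W$, are linearly independent;
- **(b)** $|W|=n+1$, and any $n$ of the vectors $Df(x)$, $DF_i(x)$, $i\in W$, are linearly independent.

We call $x$ *persistent* if, for every ball $V'$ centered at $x$, each $\tilde P$ with sufficiently small $\|\tilde P-P\|^{V'}$ has an M-stationary point in $V'$. Strongly stable points are persistent by Remark 3.1.

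**Lemma 5.3** *Assume (C1)–(C4). Then, locally, every simple M-stationary point is persistent.*

*Proof* Take counterexamples as in (5.1), all of the same type. We show that $x^k$ is persistent for large $k$.

*Type (a).* Here $|W|\le n$. Let $U\subset W$ be a carrier of $\lambda$. If $\lambda$ is irregular, then (4.1) gives $U=W$ and $T(U)=\{0\}$, and $\lambda$ is positive on $R(W)$ by (F2). If $\lambda$ is regular, then $U=E\cup\operatorname{supp}\lambda$ and (C4) applies. In both cases, for large $k$:

- $\lambda^k$ has a positive entry in each pair contained in $W$;
- $U\subset (W\setminus R(W))\cup\operatorname{supp}\lambda^k$;
- $D^2(f^k-(\lambda^k)^TF^k)(x^k)$ is positive definite on $\ker DF^k_U(x^k)$.

The last property holds because unit vectors in these kernels accumulate only in $T(U)$. At the point $x^k$ of $P^k$, the sets $W$ and $W\setminus R(W)$ play the roles of $K$ and $E$. So Lemma 5.1 applies to $(P^k,x^k)$, with all determinants positive, and $x^k$ is persistent.

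*Type (b).* Put $A^k=DF^k(x^k)$. Let $\gamma^k$ be a unit vector supported in $W$ with $(\gamma^k)^TA^k=0$, and assume that $\gamma^k\to\gamma$.

*Claim.* For large $k$ there is $i\in R(W)$ with $\gamma^k_i>0$ such that $x^k$ has a Lagrange vector supported in $W\setminus\{i\}$.

The matrices $A^k$ satisfy (C1) by Lemma 4.1(1). By Lemma 4.2(1), the claim therefore holds whenever $x^k$ is S-stationary. By (5.2) this covers the case of a regular $\lambda$.

Let $\lambda$ be irregular, so that $W\in\mathcal A^0$. By (C3) there are $i\in R(W)$ with $\gamma_i>0$ and $\mu\in\Lambda$ with a carrier $U\subset W\setminus\{i\}$. If $\mu$ is irregular, then $\operatorname{rank}A_U=n$, and the claim follows from (F1)–(F3).

If $\mu$ is regular, then $U=E\cup\operatorname{supp}\mu$. By (C2) for $W$ and $U$, no $d\ne0$ satisfies $A_Ud=0$ and $A_{W\setminus U}d\le0$. Tucker's theorem of the alternative gives a vector $\beta$, supported in $W$ and positive on $W\setminus U$, with $\beta^TA=0$. For small $\tau>0$ the vector $\mu+\tau\beta$ is positive on $W\setminus E$. Since $\operatorname{rank}A_W=n$, facts (F3) and (F1) show that $x^k$ is S-stationary for large $k$. This proves the claim.

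Fix a large $k$ and apply the claim to $\gamma^k$ and $-\gamma^k$. We obtain $i,j\in R(W)$ with $\gamma_i^k>0>\gamma_j^k$, and Lagrange vectors supported in $W\setminus\{i\}$ and in $W\setminus\{j\}$. By (b), they have no zero entries on these sets. So they are positive on $R(W\setminus\{i\})$ and $R(W\setminus\{j\})$, respectively.

Let $\tilde P=(\tilde f,\tilde F)$ be close to $P^k$. The nonsingular systems $\tilde F_{W\setminus\{i\}}=0$ and $\tilde F_{W\setminus\{j\}}=0$ have solutions $z$ and $z'$, which tend to $x^k$ as $\tilde P\to P^k$. If $\tilde F_i(z)\ge0$, then $z$ is feasible. It is then M-stationary by (F1), since the multipliers on $W\setminus\{i\}$ depend continuously on the gradients. Likewise, $z'$ is M-stationary if $\tilde F_j(z')\ge0$.

It remains to see that one of these inequalities holds. We have $\tilde F_W(z)-\tilde F_W(z')=M(z-z')$, where the averaged Jacobian $M$ is close to $A^k_W$. As $A_W^k$ is an $(n+1)\times n$ matrix of rank $n$, the matrix $M$ has a left null vector $\tilde\gamma$ close to $\gamma_W^k$. Therefore

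$$\tilde\gamma_i\tilde F_i(z)=\tilde\gamma_j\tilde F_j(z'),\qquad\tilde\gamma_i>0>\tilde\gamma_j .$$

So $\tilde F_i(z)$ and $\tilde F_j(z')$ are not both negative, and $x^k$ is persistent. □

**Lemma 5.4** *Let $P^0$ and $P^1$ be two problems. For almost every affine map $q:\mathbb R^n\to\mathbb R\times\mathbb R^K$, all M-stationary points of all problems $(1-t)P^0+tP^1+q$, $t\in[0,1]$, are simple.*

*Proof* Let $\mathcal J$ be the space of all tuples $\xi=(f(x),F(x),Df(x),DF(x))$. It has the same dimension as the space of the maps $q$. Consider a non-simple M-stationary point with active set $W$, and put $w=|W|$. Its tuple satisfies the $w$ equations $F_W(x)=0$ and one of the following.

- $w\ge n+2$.
- $w=n+1$, and one of the determinants in (b) vanishes.
- $1\le w\le n$, and the $(w+1)\times n$ matrix with rows $Df(x)$ and $DF_i(x)$, $i\in W$, has rank at most $w-1$.

The rank condition in the third case has codimension $2(n-w+1)$, and $w+2(n-w+1)\ge n+2$. Hence all these tuples lie in a finite union $\mathcal B$ of submanifolds of $\mathcal J$ of codimension at least $n+2$.

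For each $(t,x,\xi)$ there is exactly one affine map $q=\Psi(t,x,\xi)$ such that $(1-t)P^0+tP^1+q$ has the tuple $\xi$ at $x$. The mapping $\Psi$ is of class $C^1$ because the data are of class $C^2$. All exceptional $q$ lie in $\Psi(\mathbb R\times\mathbb R^n\times\mathcal B)$. This is a finite union of $C^1$ images of manifolds of dimension less than $\dim\mathcal J$, so it has measure zero. □

We can now prove the main result.

**Theorem 5.1** *Let $\bar x$ be an M-stationary point of a problem $\bar P$ of the form (1.1).*

1. *If MPCC-LICQ holds at $\bar x$, then $\bar x$ is strongly stable if and only if its Lagrange vector is regular and satisfies (3.2).*
2. *If MPCC-LICQ fails at $\bar x$, then $\bar x$ is strongly stable if and only if (C1)–(C4) hold.*

Part (1) is [6, Theorem 4.3], with equality and inequality constraints included. Part (2) is the new statement.

*Proof* (1) Sufficiency is Lemma 5.1. Let $\bar x$ be strongly stable. An irregular Lagrange vector would vanish at an index $j$ of some pair. Then $K\setminus\{j\}\in\mathcal A^0$ would have fewer than $n$ elements, contrary to (4.1). So the Lagrange vector is regular, and Theorem 4.3 gives (3.2).

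(2) Necessity follows from Theorems 4.1–4.3. Assume (C1)–(C4). Choose $\bar\delta\le\delta_0$ such that Lemmas 5.2 and 5.3 apply on $V=B(\bar x,\bar\delta)$ whenever $\|P-\bar P\|^V\le\bar\delta$. In particular, $\Sigma^M(\bar P)\cap V=\{\bar x\}$.

Let $\delta\in(0,\bar\delta)$. By Lemma 4.1(2) there is a positive $\varepsilon<\min\{\bar\delta,\varepsilon_0\}$ such that

$$\Sigma^M(P)\cap V\subset B(\bar x,\delta)\quad\text{for all }P\in\mathcal U:=\{P:\|P-\bar P\|^V<\varepsilon\}.$$

In view of Lemma 5.2, it remains to show that

$$\mathcal S:=\{P\in\mathcal U:\Sigma^M(P)\cap V\ne\emptyset\}$$

equals $\mathcal U$. By Lemma 4.1(2), $\mathcal S$ is closed in $\mathcal U$. By Lemma 5.3, each $P\in\mathcal S$ whose M-stationary point in $V$ is simple is an interior point of $\mathcal S$.

Take $U$ from Lemma 4.2(2) and put $P^0=P^{U,\varepsilon/2}$. Then $\bar x$ is a simple M-stationary point of $P^0$, so $P^0$ is an interior point of $\mathcal S$.

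Suppose that $P^1\in\mathcal U\setminus\mathcal S$. Choose $q$ as in Lemma 5.4 and put $P_t=(1-t)P^0+tP^1+q$. If $q$ is small enough, then $P_t\in\mathcal U$ for all $t\in[0,1]$, $P_0\in\mathcal S$ and $P_1\notin\mathcal S$. The set $\{t:P_t\in\mathcal S\}$ is closed. It is also open in $[0,1]$, since all M-stationary points along the path are simple. It contains $0$ but not $1$, a contradiction. □

**Remark 5.1** The criterion is finite. Conditions (C1)–(C3) concern finitely many linear systems. If (C1) and (C2) hold, it suffices to test (C4) at the regular vertices of the polytope

$$\Lambda^+=\{\lambda\in\Lambda:\lambda\ge0\text{ on }K\setminus E\}.$$

Indeed, let $\lambda$ and $d\neq0$ violate (C4), and put $J=E\cup\operatorname{supp}\lambda$. Then $\operatorname{rank}A_J<n$. By (4.1), the face $\{\mu\in\Lambda^+:\operatorname{supp}\mu\subset J\}$ consists of regular vectors. The affine function $\mu\mapsto d^TH(\mu)d$ attains its minimum over this face at a vertex, and this vertex also violates (C4).

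**Example 5.1** Take $\alpha=(3,1,-2)$ in Example 4.1. Then

$$\Lambda=\{(3,1,-2,0),\ (0,-2,1,3)\},\qquad\mathcal A=\mathcal A^0=\{K,\ K\setminus\{4\},\ K\setminus\{1\}\}.$$

Any three rows of $A$ are linearly independent. So (C2) needs checking only for the two sets $K\setminus\{4\}$ and $K\setminus\{1\}$, where the system reduces to $d_2=d_3=0$ and $d_1\le0\le d_1$. Condition (C3) holds because the first and fourth entries of $(1,1,-1,-1)$ have opposite signs. Condition (C4) is void.

Thus the origin is strongly stable. It is not S-stationary. It is not a local minimizer either, since the objective equals $-t$ at the feasible points $(0,t,t)$, $t>0$.

**Example 5.2** Regular and irregular vectors can occur together. Let $\bar x=0$ and consider

$$\min\ x_1+2x_2+x_3+\theta x_3^2\quad\text{s.t.}\quad\min\{x_1,x_1+x_3\}=0,\quad x_2\ge0,\quad x_3\ge0,\quad x_1+x_2\ge0 .$$

Number the five constraint functions in the order written. The Lagrange vectors are the elements of $N$ of the form $(\rho,\sigma,1+\rho+\sigma,1-\sigma,1-\rho-\sigma)$. The minimal members of $\mathcal A^0$ are $\{1,4,5\}$ and $\{2,4,5\}$. The further minimal members of $\mathcal A$ are $\{2,3\}$ and $\{1,3,4\}$.

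Direct substitution gives (C1) and (C2). Condition (C3) follows from the relations

$$a_1+a_3-a_5=0,\qquad a_2+a_3-a_4-a_5=0,\qquad a_1-a_2+a_4=0.$$

The only regular vector with a nontrivial subspace in (C4) is $(0,1,2,0,0)$, and that subspace is spanned by $(1,0,-1)^T$. Hence the origin is strongly stable exactly when $\theta>0$.

We close this section with two consequences of Theorem 5.1.

**Corollary 5.1** *For an S-stationary point $\bar x$ of $\bar P$, the following are equivalent.*

- *(i) $\bar x$ is a strongly stable S-stationary point.*
- *(ii) $\bar x$ is a strongly stable M-stationary point and every $\lambda\in\Lambda$ is regular.*
- *(iii) (C1) holds and every $\lambda\in\Lambda$ is regular. Moreover, (3.2) holds if MPCC-LICQ is satisfied, and (C4) holds otherwise.*

*Proof* If all Lagrange vectors are regular, then (C2) and (C3) are void. So (ii) and (iii) are equivalent by Theorem 5.1. Under (ii), (5.1) and (5.2) show that locally all M-stationary points are S-stationary. This gives (i).

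Assume (i), with the ball $V=B(\bar x,\bar\delta)$, and let $P$ be close to $\bar P$. An M-stationary point $x$ of $P$ can be made S-stationary by an arbitrarily small perturbation supported near $x$. To do so, choose a carrier of a Lagrange vector inside the active set, and add a small positive multiple of a cut-off function at $x$ to all constraints outside this carrier; then use (F2). Two M-stationary points in $V$ would thus yield two S-stationary points of a nearby problem. Hence the S-stationary point of $P$ in $V$ is its only M-stationary point there. In particular, $\bar x$ is a strongly stable M-stationary point, and (C1) and (C2) hold.

Suppose that $\mathcal A^0\neq\emptyset$. Take $U$, $\lambda$ and $j$ from Lemma 4.2(3), and put $W=U\cup\{j'\}$. Then $U\in\mathcal A^0$, and $A_U$ is nonsingular by (4.1).

Subtract $\varepsilon a_j(x-\bar x)$ from the objective of $P^{W,\varepsilon}$. Then $\bar x$ is M-stationary with the vector $\lambda^\varepsilon$ obtained by subtracting $\varepsilon$ from $\lambda_j$. For small $\varepsilon$ it is therefore S-stationary, with a Lagrange vector $\mu^\varepsilon$ that is nonnegative on $R(W)=R(U)\cup\{j,j'\}$.

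The segment from $\lambda^\varepsilon$ to $\mu^\varepsilon$ contains a vector whose $j$th entry is zero. This vector is nonnegative on $R(W\setminus\{j\})=R(U)$, so it is a Lagrange vector by (F1). Letting $\varepsilon\downarrow0$ and using Lemma 4.1, we get $W\setminus\{j\}\in\mathcal A$.

For a fixed small $\varepsilon$, the vector $\gamma=\mu^\varepsilon-\lambda^\varepsilon$ satisfies $\gamma^TA=0$, $\gamma_j>0$ and $\gamma_{j'}\ge0$. Solve $A_{U\setminus\{j\}}d=0$, $a_jd=-1$. Then $\gamma_{j'}a_{j'}d=\gamma_j$, so $a_{j'}d>0$. Thus $A_Ud\le0$ and $A_{W\setminus\{j\}}d\ge0$, contrary to (C2). This proves (ii). □

A square matrix is a *P-matrix* if all its principal minors are positive. We use two known results. First, $M$ is a P-matrix if and only if the inequalities $d_m(Md)_m\le0$ for all $m$ imply $d=0$ [2, Theorem 3.3.4]. Second, deciding whether a rational matrix is a P-matrix is co-NP-complete [3].

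**Corollary 5.2** *Consider problems (1.1) given by rational polynomials of degree at most two, together with a rational Lagrange vector showing that the origin is M-stationary. Deciding whether the origin is a strongly stable M-stationary point is co-NP-complete. This remains true for $f=0$, linear $r$ and $s$, and no further constraints.*

*Proof* We first give certificates of instability that can be checked in polynomial time. Under MPCC-LICQ, take the Lagrange vector if it is irregular, and otherwise one or two sets $J$ violating (3.2).

If MPCC-LICQ fails, consider the first of (C1)–(C4) that is violated.

- For (C1) or (C2), the certificate consists of index sets and solutions of rational linear systems. These solutions can be chosen of polynomial size.
- For (C3), it consists of $W$, $\gamma$ and an irregular vector supported in $W$. Here $\operatorname{rank}A_W=n$, so $A_{W\setminus\{i\}}$ is nonsingular whenever $\gamma_i>0$. Hence $W\setminus\{i\}\notin\mathcal A$ is checked by testing admissibility and solving one linear system.
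- For (C4), it is a vertex as in Remark 5.1.

So the problem is in co-NP.

For hardness, let $f=0$, $r(x)=x$ and $s(x)=Mx$ with an $n\times n$ matrix $M$. MPCC-LICQ fails. Since $0\in\Lambda$, all admissible sets belong to $\mathcal A^0$. There are admissible $W,W'$ with $A_Wd\le0$ and $A_{W'}d\ge0$ exactly when $d_m(Md)_m\le0$ for all $m$. So (C2) holds if and only if $M$ is a P-matrix.

Let $M$ be a P-matrix. If $(\rho,\sigma)\in N$ and $\rho+M^T\sigma=0$, then $\sigma_m(M^T\sigma)_m\le0$ for all $m$. As $M^T$ is a P-matrix too, $\sigma=\rho=0$. Hence (C1) holds and $\Lambda=\{0\}$. Condition (C3) follows from Lemma 4.2(1) with $\lambda=0$, and (C4) is void. By Theorem 5.1, the origin is strongly stable if and only if $M$ is a P-matrix. □

## 6 Final Remarks

**Remark 6.1** Suppose that the active gradients do not span $\mathbb R^n$. Then (C2) simply says that all Lagrange vectors are regular. By Corollary 5.1, strongly stable M-stationary and strongly stable S-stationary points coincide in this case. If there are no pairs at all, (C1) is the Mangasarian–Fromovitz constraint qualification, and Theorem 5.1 reduces to the results of [16, 9].

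**Remark 6.2** C-stationarity is defined by replacing the condition on the pairs in $N$ by $\lambda_i\lambda_{i'}\ge0$. Under MPCC-LICQ, a strongly stable M-stationary point has a regular Lagrange vector, so the C-, M- and S-stationary points of nearby problems coincide near it. Without MPCC-LICQ, such a point need not be a strongly stable C-stationary point.

To see this, add to Example 5.1 a variable $x_4$, the constraint $x_4\ge0$ and the term $x_4$ in the objective. The same verification shows that the origin is a strongly stable M-stationary point. Now replace the new constraint by $x_4+\eta\ge0$, and the fourth function by $x_1+x_2-x_3+\eta x_4$. For small $\eta>0$ and $\tau=1/\eta$, the only multiplier at the origin is $(3-\tau,1-\tau,\tau-2,\tau,0)$. So the origin is C-stationary but not M-stationary. The nearby M-stationary point is a second C-stationary point.

## References

1. Červinka, M., Outrata, J.V., Pištěk, M.: On stability of M-stationary points in MPCCs. *Set-Valued Var. Anal.* **22**, 575–595 (2014)
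2. Cottle, R.W., Pang, J.-S., Stone, R.E.: *The Linear Complementarity Problem*. Academic Press, Boston (1992)
3. Coxson, G.E.: The P-matrix problem is co-NP-complete. *Math. Program.* **64**, 173–178 (1994)
4. De Loera, J.A., Rambau, J., Santos, F.: *Triangulations*. Springer, Berlin (2010)
5. Gfrerer, H., Klatte, D.: Lipschitz and Hölder stability of optimization problems and generalized equations. *Math. Program.* **158**, 35–75 (2016)
6. Günzel, H., Hernández Escobar, D., Rückmann, J.-J.: MPCC: strong stability of M-stationary points. *Set-Valued Var. Anal.* **29** (2021)
7. Günzel, H., Hernández Escobar, D., Rückmann, J.-J.: Strongly stable stationary points for a class of generalized equations. *SIAM J. Optim.* **33** (2023)
8. Günzel, H., Hernández Escobar, D., Rückmann, J.-J.: MPCC: strong stability of weakly nondegenerate S-stationary points. *Optimization*
9. Günzel, H., Jongen, H.T.: Strong stability implies Mangasarian–Fromovitz constraint qualification. *Optimization* **55** (2006)
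10. Hernández Escobar, D., Rückmann, J.-J.: MPCC: strongly stable C-stationary points when the number of active constraints is $n+1$. *Optimization* **69**, 1039–1067 (2020)
11. Hernández Escobar, D., Rückmann, J.-J.: Strongly stable C-stationary points for mathematical programs with complementarity constraints. *Math. Program.* **189**, 339–377 (2021)
12. Hestenes, M.R.: Extension of the range of a differentiable function. *Duke Math. J.* **8**, 183–192 (1941)
13. Jongen, H.T., Jonker, P., Twilt, F.: Critical sets in parametric optimization. *Math. Program.* **34**, 333–353 (1986)
14. Jongen, H.T., Shikhman, V., Steffensen, S.: Characterization of strong stability for C-stationary points in MPCC. *Math. Program.* **132**, 295–308 (2012)
15. Klatte, D., Kummer, B.: Strong stability in nonlinear programming revisited. *J. Austral. Math. Soc. Ser. B* **40**, 336–352 (1999)
16. Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Robinson, S.M. (ed.) *Analysis and Computation of Fixed Points*, pp. 93–138. Academic Press, New York (1980)
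17. Lämmel, S., Shikhman, V.: Cardinality-constrained optimization problems in general position and beyond. arXiv:2106.08083 (2021)
18. Outrata, J.V.: Optimality conditions for a class of mathematical programs with equilibrium constraints. *Math. Oper. Res.* **24**, 627–644 (1999)
19. Robinson, S.M.: Generalized equations and their solutions, part II: applications to nonlinear programming. *Math. Program. Stud.* **19**, 200–221 (1982)
20. Ye, J.J.: Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints. *J. Math. Anal. Appl.* **307**, 350–369 (2005)
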